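# MINIMAX ESTIMATION OF MANY LINEAR FUNCTIONALS OF A NORMAL MEAN BY ONE ESTIMATE THAT DOES WELL AT A POINT

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $X\sim N(\theta,I_d)$ and let $C$ be a family of unit vectors. We ask for one estimate $\delta$ that minimizes $\sup_{\theta,\,c\in C}E_\theta(c\cdot\delta-c\cdot\theta)^2$ subject to $E_0(c\cdot\delta)^2\le 1-t$ for every $c\in C$. For a single $c$ this is the problem of Bickel (1983). We

(1) Bound the optimum risk, for every finite $C$, in terms of $t$ and the largest eigenvalue of the correlation matrix of the $c\cdot X$ alone.

(2) Find the leading term of its excess over 1 when $C$ consists of $N$ random directions with $N/d\to\infty$, or of all directions ($N=\infty$). We assume either that $t\to1$, or that $t$ stays away from 1 and $t\min\{\sqrt d,\log(N/d)\}\to\infty$. For fixed $t$ the order is $\min\{\sqrt d,\log(N/d)\}$.

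(3) Show that for all directions, fixed $t$ and $d\to\infty$, the optimum is attained asymptotically by a shrinkage factor that is logistic in $|X|^2$.

(4) Show that in this last case pretesting has risk of the right order $\sqrt d$, while every convex penalty gives at least order $d$.

## I. THE PROBLEM

Let $X=\theta+Z$ with $Z\sim N(0,I_d)$. Let $C$ be a family of points of the unit sphere $\mathbb S$ of $R^d$. For an estimate $\delta$ of $\theta$ and $0<t<1$ put

$$M(\theta,c,\delta)=E_\theta(c\cdot\delta-c\cdot\theta)^2,\qquad M_C(\delta)=\sup_{\theta,\ c\in C}M(\theta,c,\delta),$$

$$\mathcal D_t=\{\delta: M(0,c,\delta)\le 1-t\text{ for all }c\in C\},\qquad \mu_C(t)=\inf\{M_C(\delta):\delta\in\mathcal D_t\}.$$

For $d=1$ this is the function $\mu(t)$ of Bickel (1983), attained by his rule $\delta_t^*$. It measures the cost of acting on a belief that a nuisance parameter vanishes, when one quantity is to be estimated.

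A fitted model is usually asked many questions, and its answers obey the same linear relations as the questions. If $\delta_t^*$ is applied to each question separately, those relations fail. We ask what it costs to keep them.

The relations are the only source of extra cost:

$$\mu_C(t)\ge\mu(t),\quad\text{with equality if }C\text{ is linearly independent.}$$

The inequality holds because $c\cdot X$ is sufficient when $\theta$ is a multiple of $c$. For equality, solve the equations $c\cdot\delta=\delta_t^*(c\cdot X)$, $c\in C$.

We measure dependence by the *redundancy* $\Lambda(C)$, the largest eigenvalue of $\sum_{c\in C}cc^\top$. It is also the largest eigenvalue of the correlation matrix of the $c\cdot X$. For infinite $C$ we put $\Lambda(C)=\infty$.

We call $C$ *generic with parameter $\lambda$* if it consists of $N=\lambda d$ independent uniform points of $\mathbb S$, or if $\lambda=\infty$ and $C=\mathbb S$. The estimate may depend on $C$.

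The scalar problem is a restricted Bayes problem in the sense of Hodges and Lehmann (1952). Later work on it and its relatives includes Johnstone (1994), Brown and Low (1996), Armstrong, Kline and Sun (2025) and Hjort (2026). The multivariate versions of Berger (1982) and Bickel (1984) fix one quadratic loss. Efron and Morris (1972) limit the risk of the coordinates in one basis. The demand that one estimate serve many functionals is the plug-in property of Bickel and Ritov (2003), who study it for nonparametric rates. We know of no earlier study of $\mu_C$ for dependent families.

Section II constructs the procedures and compares them with the classical ones. Sections III and IV prove matching bounds for $t$ away from 1 and near 1. The lower bounds use spherical priors and truncated likelihood ratios, as in signal detection (Ingster and Suslina (2003)), where the scale $|\theta|^2\asymp\sqrt d$ is classical.

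Throughout, $\zeta\sim N(0,1)$, $\tau=1-\sqrt{1-t}$, and $K$ denotes constants that may change from line to line.

## II. TRANSPORT ESTIMATES, LOGISTIC ESTIMATES AND THEIR COMPETITORS

Write $\psi(x)=x-\delta(x)$. If $M_C(\delta)<\infty$, then for $c\in C$

$$M(\theta,c,\delta)=1+E_\theta(c\cdot\psi)^2-2\,\partial_cE_\theta(c\cdot\psi),\tag{2.1}$$

where $\partial_c$ is the derivative in direction $c$. If $\psi$ is locally Lipschitz with polynomially bounded derivative, Stein's identity gives $\partial_cE_\theta(c\cdot\psi)=E_\theta\,c^\top(\nabla\psi)c$.

### The Transport Estimates

**Theorem 2.1.** For every $d$, every finite $C$ and $0<t<1$,

$$\mu_C(t)\le 1+t^2\Big(1+\sqrt{2\log\frac{8\Lambda(C)}{1-t}}\Big)^2 .$$

*Note.* Neither $d$ nor the number $N$ of functionals appears. For fixed $t$, a union of $k\ge2$ orthonormal bases costs $O(\log k)$ in every dimension. A Bonferroni pretest would give $O(\log kd)$.

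We need a version of Huber's $\psi$ function that clips all the functionals at once.

**Lemma 2.1.** Let $a\ge1$ and $\alpha=8\Lambda(C)e^{-a^2/2}$. There is a 1-Lipschitz map $T:R^d\to R^d$, with $\nabla T$ symmetric and $0\preceq\nabla T\preceq I$ a.e., such that $ET(Z)=0$,

$$|c\cdot T(x)|\le a+1\qquad(c\in C,\ x\in R^d),\tag{2.2}$$

and, for every unit vector $z$,

$$(1+\alpha)^{-1}\le E(z\cdot T(Z))^2\le E[(z\cdot Z)(z\cdot T(Z))].\tag{2.3}$$

In particular $E(z\cdot Z-z\cdot T(Z))^2\le\alpha$.

*Proof of Theorem 2.1.* Let $\delta=x-pT(x)$ with $0<p\le1$. By (2.1)–(2.3),

$$M_C(\delta)\le1+p^2(a+1)^2,\qquad M(0,c,\delta)\le1-\frac{2p-p^2}{1+\alpha}.\tag{2.4}$$

Take $p=t$ and choose $a$ so that $\alpha=1-t$. ∎

*Proof of Lemma 2.1.* We use the contraction theorem of Caffarelli (2000); see also Fathi, Gozlan and Prod'homme (2020). It says that a probability measure with a log-concave density relative to $N(0,I)$ is the image of $N(0,I)$ under the gradient of a convex function, and that this gradient is 1-Lipschitz.

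Let $q(s)=1$ for $|s|\le a$, $q(s)=\cos^2(\pi(|s|-a)/2)$ for $a<|s|<a+1$, and $q(s)=0$ otherwise. Then $q$ is log-concave and $q'$ is Lipschitz. Put $V=-\log q$. On $a<|s|<a+1$ we have $V''q=\pi^2/2$, and $V''=0$ on $|s|<a$.

Let $f$ be the probability density proportional to

$$e^{-|x|^2/2}\prod_{c\in C}q(c\cdot x),$$

and let $T$ be Caffarelli's map onto $f$. Then (2.2) holds by continuity, and $ET(Z)=0$ because $f$ is even.

Fix $c\in C$. Under $f$, the density of $c\cdot x$ is proportional to $\phi(s)q(s)h(s)$, where $h(s)$ is the Gaussian conditional expectation of the other factors given $c\cdot Z=s$. The function $h$ is even. It is log-concave, since marginals of log-concave functions are log-concave (Prékopa (1973)). Hence it is nonincreasing in $|s|$, and

$$\int V''(c\cdot x)f(x)\,dx\le\frac{\pi^2}{2}\,\frac{P(|\zeta|>a)}{P(|\zeta|\le a)}\le8e^{-a^2/2}.$$

Since $\nabla f$ is Lipschitz with Gaussian decay, $\int\partial_z^2f=0$. The Fisher information of $f$ in direction $z$ is therefore

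$$\int\frac{(\partial_zf)^2}{f}=1+\sum_{c\in C}(c\cdot z)^2\int V''(c\cdot x)f\le1+\alpha .$$

Since $\int(z\cdot x)\,\partial_zf=-1$, the Cauchy–Schwarz inequality gives the left half of (2.3). The Gaussian Poincaré inequality and Stein's identity give the right half:

$$E(z\cdot T)^2\le E|(\nabla T)z|^2\le E\,z^\top(\nabla T)z=E[(z\cdot Z)(z\cdot T)].$$

Finally, $E(z\cdot Z-z\cdot T)^2\le1-E(z\cdot T)^2\le\alpha$. ∎

*Note.* Replacing $\log N$ by $\log(N/d)$ through the Gaussian measure of an intersection of slabs goes back to Gluskin (1989). Near equality in the contraction theorem is studied by De Philippis and Figalli (2017). What we need in addition is the control in every direction given by (2.3).

### The Logistic Estimates

Put $Y=(|X|^2-d)/\sqrt{2d}$. If $|\theta|^2=u\sqrt{2d}$ and $d$ is large, $Y$ is nearly $N(u,1)$. The rule $(1-g(Y))X$ then has risk near $\sqrt{2d}\,u\,Eg(\zeta+u)^2$ in the direction of $\theta$. This suggests the definitions

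$$\beta_t(u)=\min\{Eg(\zeta+u)^2:\ E(1-g(\zeta))^2\le1-t\},$$

$$\kappa(t,U)=\sup_{0\le u\le U}u\beta_t(u),\qquad \kappa(t)=\kappa(t,\infty).$$

The first problem can be solved explicitly. Let $L_u(y)=e^{uy-u^2/2}$ and

$$g_{t,u}=\frac{p}{p+L_u},\qquad\text{where }p=p(t,u)\text{ solves }\ E(2g_{t,u}-g_{t,u}^2)(\zeta)=t.\tag{2.5}$$

The expectation rises from 0 to 1 with positive derivative in $p$, so $p(t,u)$ is well defined and smooth. The function $g=g_{t,u}$ minimizes $L_ug^2+p(1-g)^2$ pointwise. It is therefore the a.e. unique minimizer defining $\beta_t(u)$.

From $L_ug=p(1-g)$ we get

$$Eg(\zeta)(1-g(\zeta))=\tfrac12\{t-Eg(\zeta)^2\}=\beta_t(u)/p.\tag{2.6}$$

**Lemma 2.2.**

(i) $p\le t/(1-t)$. The function $\beta_t$ is nonincreasing, and $\frac14t^2e^{-u^2}\le\beta_t(u)\le\beta_t(0)=\tau^2\le t^2$.

(ii) $u\beta_t(u)$ has a unique maximizer $u_t$. For $t\le t_0<1$, $u_t$ stays in a compact subset of $(0,\infty)$.

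(iii) Let $u=\min(U,u_t)$. Then

$$v\,Eg_{t,u}(\zeta+v)^2\le u\beta_t(u)=\kappa(t,U)\qquad(0\le v\le U).$$

*Proof.* (i) Write $g=g_{t,u}$. By (2.5), $Eg(\zeta)\le t\le2Eg(\zeta)$. Jensen's inequality gives $Eg(\zeta)\ge p/(p+1)$, and the Cauchy–Schwarz inequality gives $(Eg(\zeta))^2\le\beta_t(u)e^{u^2}$. Since $g$ is nonincreasing, $\beta_t(v)\le Eg(\zeta+v)^2\le\beta_t(u)$ for $v>u$. At $u=0$, $g$ is the constant $\tau$.

(ii) Using $g_{t,1}\le p/L_1$ we find

$$v\beta_t(v)\le t^2(1-t)^{-2}ve^{3-2v}.$$

Also $\beta_t(1)\ge t^2/(4e)$. So maximizers exist and lie in a compact set as claimed.

For $u>0$ let $G(v)=vEg_{t,u}(\zeta+v)^2$. The function $g_{t,u}^2$ is log-concave, so $G$ is strictly log-concave by Prékopa's theorem. Moreover $G(v)\ge v\beta_t(v)$, with equality at $v=u$. The two functions therefore have the same derivative at $u$. If this derivative vanishes, $u$ is the strict global maximizer of $G$, and hence of $v\beta_t(v)$. Thus $v\beta_t(v)$ has exactly one critical point $u_t$, and it increases on $(0,u_t)$.

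(iii) For $u=\min(U,u_t)$ we have $G'(u)\ge0$, with equality if $u<U$. Log-concavity gives $G\le G(u)$ on $[0,U]$. ∎

*Note.* By (iii), a single value of $u$ is least favorable in the limiting game. In the scalar problem, by contrast, the least favorable prior has infinitely many atoms.

### Comparison with the Efron–Morris and Pretesting Estimates

The spherical form of the Efron–Morris rule is $(1-a/|x|)_+x$. Its $\psi$ is monotone, that is, $(\psi(x)-\psi(y))\cdot(x-y)\ge0$. The same is true of every least squares estimate with a convex penalty.

**Theorem 2.2.** Let $C=\mathbb S$. If $\delta\in\mathcal D_t$ and $\psi$ is monotone, then $M_{\mathbb S}(\delta)\ge1+\tau^2d$.

*Proof.* A monotone map on $R^d$ is locally bounded, so we may average $O^\top\psi(Ox)$ over the orthogonal group. This preserves monotonicity and membership in $\mathcal D_t$, and it does not increase $M_{\mathbb S}$. Hence we may take $\psi=h(|x|)x/|x|$ with $h\ge0$ nondecreasing.

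For $\theta=\rho c$ and $\rho\to\infty$ we have $c\cdot(\delta-\theta)\to c\cdot Z-h(\infty)$. Fatou's lemma gives $M_{\mathbb S}(\delta)\ge1+h(\infty)^2$. At $\theta=0$, Minkowski's inequality gives $\sqrt d\le\sqrt{(1-t)d}+h(\infty)$. ∎

Now fix $t$ and consider the pretest $X1\{Y>z_d\}$ with risk $1-t$ at the origin. Then $z_d\to z=\Phi^{-1}(t)$. Its maximum risk is within 1 of $\sup_\theta|\theta|^2P_\theta(Y\le z_d)$. By (3.3) below, this is asymptotic to

$$\sqrt{2d}\,\max_{v>0}v\Phi(z-v).$$

The constant exceeds $\kappa(t)$, because $1\{y\le z\}$ is feasible for $\beta_t(u_t)$ but is not the minimizer. The order $\sqrt d$, however, is optimal. So the ranking of these two classes in Table I of Bickel (1983) is reversed when $d$ is large.

## III. THE BEHAVIOUR OF $\mu_C(t)$ FOR $t$ AWAY FROM 1

Let $d$, $\lambda\in(1,\infty]$ and $t\le t_0<1$ vary along a sequence. Constants may depend on $t_0$. Put

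$$R=\min(\sqrt d,\log\lambda),\qquad U=\frac{2\log\lambda}{\sqrt{2d}},\qquad\Gamma=\sqrt{2d}\,\kappa(t,U).$$

By Lemma 2.2, $\Gamma\asymp t^2R$.

**Theorem 3.1.** Suppose $tR\to\infty$.

(i) Uniformly over all $C$ with $\Lambda(C)\le\lambda$,

$$\mu_C(t)-1\le(1+o(1))\Gamma.$$

(ii) If $C$ is generic with parameter $\lambda$, then $(\mu_C(t)-1)/\Gamma\to1$ in probability.

*Notes:*

(1) For fixed $t$, generic $C$, and $d,\lambda\to\infty$, the theorem gives

$$\mu_C(t)\sim2\tau^2\log\lambda\quad\text{if }\log\lambda=o(\sqrt d),$$

$$\mu_C(t)\sim\kappa(t)\sqrt{2d}\quad\text{if }\log\lambda\ge u_t\sqrt{d/2}.$$

Thus $d\exp(u_t\sqrt{d/2})$ random functionals already cost as much as all functionals.

(2) For fixed $t$, the supremum of $\mu_C(t)$ over families of $N$ functionals in any dimension is asymptotic to $2\tau^2\log N$. For the upper bound use (2.4) with $\Lambda\le N$, $\alpha=1/\log N$ and $p\to\tau$. For the lower bound take $d=\lceil\log^3N\rceil$ in (ii).

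(3) As $t\to0$, (2.5) gives $t/p\to2e^{u^2}$ and $\beta_t(u)/p^2\to e^{u^2}$, uniformly for bounded $u$. Since $\max ue^{-u^2}=(2e)^{-1/2}$,

$$\mu_{\mathbb S}(t)-1\sim\frac{t^2\sqrt d}{4\sqrt e}\qquad(t\to0,\ t\sqrt d\to\infty).$$

A bounded maximum risk therefore permits a gain of order $d^{-1/4}$ and no more.

(4) Special families can be cheaper than generic ones. The differences $(e_i-e_j)/\sqrt2$, $i<j$, have $\Lambda=d/2$. Yet applying the odd rule $\delta_t^*$ to each coordinate shows that $\mu_C(t)\le2\mu(t)$. We do not determine $\mu_C$ for every family, nor its leading term when $tR$ is bounded.

We need three lemmas. Write $v=|\theta|^2/\sqrt{2d}$, and let $\|\cdot\|_j$ be the $L^j(P_\theta)$ norm.

**Lemma 3.1.** Let $d\to\infty$, let $u$ be bounded, and let $g=g_{t,u}$. Then, uniformly in $u$ and $t\le t_0$:

(a) $\|g(Y)\|_4\le Kte^{-uv/2}$ for all $\theta$.

(b) $E_\theta g(Y)^2=Eg(\zeta+v)^2+o(t^2)$, uniformly for bounded $v$.

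(c) $E_0[g(Y)^j(c\cdot X)^2]=E_0[g(Y)^j|X|^2]/d=Eg(\zeta)^j+o(t^j)$ for $j=1,2$ and $c\in\mathbb S$.

(d) The event $B=\{|Y|\le d^{1/20}\}$ has $P_0(B^c)\le K\exp(-d^{1/20})$.

For generic $C$, let $\sigma$ and $\bar\sigma$ be the uniform distributions on $C$ and on $\mathbb S$, and let $\mathbb E$ denote expectation over $C$. For $\rho\ge1$ put

$$\ell_c(x)=e^{\rho c\cdot x-\rho^2/2}\,1\{|c\cdot x-\rho|\le\sqrt\rho\},$$

$$m(x)=\int c\,\ell_c(x)\,\sigma(dc),\qquad\bar m(x)=\int c\,\ell_c(x)\,\bar\sigma(dc).$$

By symmetry,

$$\bar m(x)=\frac{x}{|x|^2}\int(c\cdot x)\,\ell_c(x)\,\bar\sigma(dc).\tag{3.1}$$

**Lemma 3.2.** Let $C$ be generic with $\lambda\to\infty$.

(a) With probability tending to 1, $\Lambda(C)\le2\lambda$ and every $\delta\in\mathcal D_t$ satisfies $E_0|\delta|^2\le d(1-t)/(1-\lambda^{-1/3})$.

(b) For every bounded radial function $w$,

$$d\,\mathbb E\,E_0\big[w^2|m-\bar m|^2\big]\le\lambda^{-1}e^{\rho^2/2+\rho^{3/2}}E_{\rho c}w^2,$$

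where the right side does not depend on $c\in\mathbb S$.

**Lemma 3.3.** Let $d,\rho\to\infty$ with $u=\rho^2/\sqrt{2d}$ bounded. Then, uniformly on $B$,

$$\bar m(X)=(1+o(1))\,\rho L_u(Y)X/d,$$

where the factor $1+o(1)$ is a radial scalar function.

### Proof of Theorem 3.1 from Lemmas 3.1–3.3

Since $tR\to\infty$, we have $d,\lambda\to\infty$ and

$$t=o(\Gamma),\qquad t^2=o(\Gamma),\qquad R^{-1}=o(\Gamma).$$

*Upper bound.* Let $u=\min(U,u_t)$ and $g=g_{t,u}$. Take $T$ from Lemma 2.1 with $a^2=2\log\lambda+\sqrt{\log\lambda}$. Then $\alpha\to0$ and $(a+1)^2\sim U\sqrt{2d}$. If $\lambda=\infty$, take $T(x)=x$, $a=\infty$ and $\alpha=0$.

For a small fixed $\eta>0$ put

$$\delta(X)=X-(1+\eta)\,g(Y)\,T(X).$$

Since $T$ is 1-Lipschitz and centered, $|c\cdot T(X)|\le|\theta|+|c\cdot T(Z)|$ and $E(c\cdot T(Z))^4\le K$.

First consider $\theta=0$. By Hölder's inequality and Lemma 3.1(a), replacing $T(X)$ by $X$ changes $M(0,c,\delta)$ by $O(t\sqrt\alpha)$. Lemma 3.1(c) and (2.6) then give

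$$1-M(0,c,\delta)=t+2\eta\beta_t(u)/p-\eta^2Eg(\zeta)^2+o(t).$$

Here $\beta_t(u)/p\ge t/K$ and $Eg(\zeta)^2\le t$. So for small $\eta$, eventually $\delta\in\mathcal D_t$.

Next we claim that, uniformly in $\theta$,

$$\min(v,U)\,E_\theta g(Y)^2\le(1+o(1))\,\kappa(t,U).\tag{3.2}$$

The variable $Y$ is stochastically increasing in $v$ and $g$ is decreasing, so we may assume $v\le U$. Note that $\kappa(t,U)\asymp t^2\min(U,1)$. Let $v_0$ be a large constant. For $v\le v_0$, (3.2) follows from Lemmas 3.1(b) and 2.2(iii). If $v_0<v\le U$, then $u=u_t$ is bounded below, and (3.2) follows from Lemma 3.1(a).

By (2.2) and (3.2),

$$\|g(Y)\,c\cdot T(X)\|_2\le\min(a+1,|\theta|)\,\|g(Y)\|_2+Kt\le(1+o(1))\sqrt\Gamma .$$

For the derivative term in (2.1), use $\nabla T\succeq0$, $|g'|\le ug$ and $\nabla Y=\sqrt{2/d}\,X$. They give

$$-E_\theta\,c^\top\nabla(gT)c\le u\sqrt{2/d}\;E_\theta\big[g(Y)\,|c\cdot X|\,|c\cdot T(X)|\big]\le Kt\,u(1+v)e^{-uv/2}\le Kt.$$

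Thus $M_C(\delta)-1\le((1+\eta)^2+o(1))\Gamma$. Letting $\eta\to0$ proves (i).

Since $\beta_t$ is nonincreasing, so is $\kappa(t,U)/U$. Doubling $\lambda$ therefore changes $\Gamma$ by a factor $1+o(1)$. Together with Lemma 3.2(a), this gives the upper half of (ii).

*Lower bound.* Work on the event of Lemma 3.2(a), and let $\delta\in\mathcal D_t$ have $M_C(\delta)<\infty$. Since $\lambda^{-1/3}=o(t)$,

$$E_0|\delta|^2\le d(1-t+o(t)),\qquad E_0|\psi|^2\le4d.$$

Fix $0<\eta<1/4$ and let $r^2=\sqrt{2d}\min(U,u_t)$, so that $r^2\asymp R$. Take

$$(1-2\eta)r\le\rho\le(1-\eta)r,\qquad u=\rho^2/\sqrt{2d}.$$

Write $g$, $p$, $\beta$ for $g_{t,u}(Y)$, $p(t,u)$, $\beta_t(u)$. Since $\beta_t$ is nonincreasing, $\rho^2\beta\ge(1-2\eta)^2\Gamma$. All errors below are uniform in $\rho$ and $\delta$.

From $2(1-g)X\cdot\delta\le(1-g)^2|X|^2+|\delta|^2$, Lemma 3.1(c) and (2.6) we obtain

$$E_0[(1-g)\,\psi\cdot X]\ge\tfrac12E_0[(1-g^2)|X|^2]-\tfrac12E_0|\delta|^2\ge d\,(\beta/p-o(t)).$$

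The part of the left side coming from $B^c$ is at most $Kd\,P_0(B^c)^{1/4}$ in absolute value. This is $o(td)$ by Lemma 3.1(d), because $t\ge d^{-1/2}$ eventually.

By Lemma 3.3 there is a radial function $w=(1+o(1))\,g\,1_B$ for which, exactly,

$$w\bar m=\rho\,gL_u(Y)1_BX/d=\rho p\,(1-g)1_BX/d.$$

Since $p=O(t)$ and $\beta\asymp t^2$, it follows that

$$E_0[w\,\psi\cdot\bar m]\ge(1-o(1))\rho\beta .$$

Let $b(\rho)=\int E_{\rho c}(c\cdot\psi)^2\sigma(dc)$. Changing measure and applying the Cauchy–Schwarz inequality gives

$$E_0[w\,\psi\cdot m]\le\{b(\rho)\,E_{\rho c}w^2\}^{1/2}.$$

By Lemma 3.1(b), $E_{\rho c}w^2\le(1+o(1))\beta$. Combining these bounds,

$$\sqrt{b(\rho)}\ge(1-o(1))\rho\sqrt\beta-\xi(\rho),\qquad\xi(\rho)^2=\frac{4d\,E_0[w^2|m-\bar m|^2]}{E_{\rho c}w^2}.$$

The variable $\xi(\rho)$ does not depend on $\delta$, and it vanishes if $\lambda=\infty$. Otherwise $\rho^2/2\le(1-\eta)\log\lambda$, and Lemma 3.2(b) eventually gives $\mathbb E\xi(\rho)^2\le4\lambda^{-\eta/2}=o(\Gamma)$.

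Let $\omega$ be the $\cos^2$ density of Bickel (1981) on the range of $\rho$. Its Fisher information is $\mathcal I=4\pi^2/(\eta r)^2=o(\Gamma)$. By Jensen's and Markov's inequalities,

$$\bar b:=\int b(\rho)\omega(\rho)\,d\rho\ge\big((1-2\eta)^2-o_P(1)\big)\Gamma .$$

Finally, integrate (2.1) at $\theta=\rho c$ against $\omega(\rho)\,d\rho\,\sigma(dc)$. Integration by parts in $\rho$ and the Cauchy–Schwarz inequality give

$$M_C(\delta)-1\ge\bar b-2\sqrt{\bar b\,\mathcal I}\ge\big((1-2\eta)^2-o_P(1)\big)\Gamma .$$

Letting $\eta\to0$ completes the proof. ∎

### Proofs of Lemmas 3.1–3.3

*Proof of Lemma 3.1.* For $k>-\sqrt{d/2}$,

$$E_\theta e^{-kY}=e^{k\sqrt{d/2}}\,\big(1+k\sqrt{2/d}\big)^{-d/2}\exp\Big\{-\frac{kv}{1+k\sqrt{2/d}}\Big\}.\tag{3.3}$$

For $0\le k\le\sqrt{d/2}$ this is at most $e^{k^2/2-kv/2}$. Since $g\le p/L_u$ and $p\le Kt$, taking $k=4u$ gives (a).

For bounded $v$, (3.3) shows that the moment generating function of $Y-v$ converges to that of $\zeta$. This gives (d).

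The functions $g/p=1/(p+L_u)$ are locally equicontinuous and bounded by $Ke^{K|y|}$. Weak convergence and uniform integrability now give (b). They also give (c), by rotation invariance and $|X|^2/d=1+\sqrt{2/d}\,Y$. ∎

*Proof of Lemma 3.2.* Let $S=d\int cc^\top\sigma(dc)$. If $\lambda=\infty$, then $S=I$ and $m=\bar m$. Otherwise the covariance estimation bound for sub-Gaussian vectors (Vershynin (2018), Theorems 3.4.6 and 4.7.1) gives

$$\mathbb E\|S-I\|_{op}\le K(\lambda^{-1/2}+\lambda^{-1}).$$

So $\|S-I\|_{op}\le\lambda^{-1/3}$ with probability tending to 1. Part (a) follows because $\Lambda(C)=\lambda\|S\|_{op}$ and $E_0\,\delta^\top S\delta\le d(1-t)$.

For (b), $m(x)$ is an average of $N$ independent vectors with mean $\bar m(x)$. Hence $\mathbb E|m-\bar m|^2\le N^{-1}\int\ell_c^2\,\bar\sigma(dc)$. Now use $\ell_c\le e^{\rho^2/2+\rho^{3/2}}$ and $E_0[w^2\ell_c]\le E_{\rho c}w^2$. ∎

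*Proof of Lemma 3.3.* Under $\bar\sigma$, the variable $z=c\cdot X$ has density

$$\frac{k_d}{|X|}\Big(1-\frac{z^2}{|X|^2}\Big)_+^{(d-3)/2},\qquad k_d\sim\sqrt{d/(2\pi)}.$$

On $B$, for $|z-\rho|\le\sqrt\rho$, we have $z=O(d^{1/4})$, and so

$$\frac{d-3}2\log\Big(1-\frac{z^2}{|X|^2}\Big)=-\frac{z^2}2+\frac{z^2Y}{\sqrt{2d}}-\frac{z^4}{4d}+o(1).$$

Moreover $z^2/\sqrt{2d}=u+O(d^{-1/8})$. The density therefore equals $(1+o(1))\phi(z)L_u(Y)$ on this range. The integral in (3.1) is then

$$(1+o(1))L_u(Y)\int_{|z-\rho|\le\sqrt\rho}z\,\phi(z-\rho)\,dz=(1+o(1))\rho L_u(Y).$$

Since $|X|^2\sim d$ on $B$, the lemma follows. ∎

## IV. THE BEHAVIOUR OF $\mu_C(t)$ FOR $t$ NEAR 1

Put $\varepsilon=1-t$ and $H=\log(1/\varepsilon)$. Let $s>0$ solve

$$J(s):=\tfrac12\{s-d\log(1+s/d)\}=H,$$

and put

$$\Gamma_1=\min\{s,\ 2\log(\lambda/\varepsilon)\}.$$

**Theorem 4.1.** Let $t\to1$, with $d\ge1$ and $\lambda\in[1,\infty]$ varying arbitrarily.

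(i) Uniformly over all $C$ with $\Lambda(C)\le\lambda$, $\ \mu_C(t)\le(1+o(1))\Gamma_1$.

(ii) If $C$ is generic with parameter $\lambda\to\infty$, then $\mu_C(t)/\Gamma_1\to1$ in probability.

*Note.* We have $s\sim2H$ if $d=o(H)$, and $s\sim2\sqrt{dH}$ if $H=o(d)$. Taking $d=1$ recovers Theorem 4.1 of Bickel (1983), namely $\mu(t)\sim2H$. For generic families, keeping the linear relations costs nothing to first order exactly when $\min(d,\log\lambda)=o(H)$.

**Lemma 4.1.** Let $H\ge1$ and $0<\eta<1$. Then

$$\max(2H,2\sqrt{dH})\le s\le2\sqrt{dH}+2H,\tag{4.1}$$

$$P(\chi^2_{d+2}>d+(1+\eta)s)\le(1+8H)\,\varepsilon^{1+\eta},\tag{4.2}$$

$$P(\chi^2_d\ge d+(1-\eta)s)\ge\varepsilon^{1-\eta}/(KH),\tag{4.3}$$

where $K$ is an absolute constant.

*Proof.* The lower bound in (4.1) follows from $J(s)\le\min(s/2,s^2/(4d))$. The upper bound follows from $\log(1+2y+2y^2)\le2y$ with $y=\sqrt{H/d}$.

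Since $J$ is convex and $J(0)=0$, we have $J((1+\eta)s)\ge(1+\eta)H$ and $J((1-\eta)s)\le(1-\eta)H$.

Chernoff's bound with exponent $y/(2(d+y))$ gives

$$P(\chi^2_{d+2}>d+y)\le(1+y/d)e^{-J(y)}.$$

Taking $y=(1+\eta)s$ proves (4.2).

Let $f_d$ be the $\chi^2_d$ density. A change of scale gives

$$P(\chi_d^2\ge d+y)=e^{-J(y)}\int_d^\infty f_d(z)\,e^{-(z-d)y/(2d)}\,dz.$$

Take $y=(1-\eta)s$ and keep only $d\le z\le d+\sqrt d/H$. On this range the exponential factor is at least $e^{-2}$ by (4.1), and $f_d\ge1/(K\sqrt d)$ by Stirling's formula. This proves (4.3). ∎

*Proof of Theorem 4.1.* By (4.1), $s\to\infty$ and $d=o(s^2)$. Fix $0<\eta<1/2$.

*Upper bound.* For finite $\lambda$, Theorem 2.1 gives $\mu_C(t)\le(2+o(1))\log(\lambda/\varepsilon)$.

For the other bound let $\delta=X1\{|X|^2>d+(1+\eta)s\}$. Its risk at 0, in every direction, is the left side of (4.2). So eventually $\delta\in\mathcal D_t$. Also

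$$M(\theta,c,\delta)\le1+|\theta|^2P_\theta\big(|X|^2\le d+(1+\eta)s\big).$$

If $|\theta|^2\le(1+2\eta)s$, this is at most $1+(1+2\eta)s$. Otherwise, since $|X|^2$ has mean $d+|\theta|^2$ and variance $2d+4|\theta|^2$, Chebyshev's inequality bounds it by $K_\eta(1+d/s)=o(s)$. Letting $\eta\to0$ proves (i). With Lemma 3.2(a), it also proves the upper half of (ii).

*Lower bound.* Let $\rho^2=(1-2\eta)\Gamma_1$, which tends to infinity, and let

$$w=1\{d/2\le|X|^2\le d+(1-\eta)s\}.$$

By Chebyshev's inequality, the event $\{w=1,\ |c\cdot X-\rho|\le\sqrt\rho\}$ has $P_{\rho c}$-probability tending to 1.

On the event of Lemma 3.2(a), eventually every $\delta\in\mathcal D_t$ has $E_0|\delta|^2\le2d\varepsilon$. Changing measure and applying the Cauchy–Schwarz inequality gives

$$(1-o(1))\rho-\sqrt{M_C(\delta)}\le E_0[w\,\delta\cdot m]\le\{2d\varepsilon E_0w|\bar m|^2\}^{1/2}+\{2d\varepsilon E_0w|m-\bar m|^2\}^{1/2}.\tag{4.4}$$

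By Lemma 3.2(b), the square of the last term has expectation at most $2(\varepsilon/\lambda)e^{\rho^2/2+\rho^{3/2}}$, which tends to 0.

For the other term let $\bar L(x)=\int e^{\rho c\cdot x-\rho^2/2}\,\bar\sigma(dc)$. This function increases with $|x|$ and has $E_0\bar L=1$. Hence $\bar L(x)\le1/P(\chi^2_d\ge|x|^2)$, and (4.3) gives $\bar L\le KH\varepsilon^{\eta-1}$ where $w=1$.

By (3.1), $|\bar m|\le2\rho\bar L/|x|$. Therefore

$$2d\varepsilon\,E_0w|\bar m|^2\le16\rho^2\varepsilon\,E_0[w\bar L^2]\le K\rho^2H\varepsilon^\eta=o(\rho^2).$$

Thus (4.4) gives $M_C(\delta)\ge(1-o_P(1))\rho^2$, uniformly over $\mathcal D_t$. Letting $\eta\to0$ completes the proof. ∎
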